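\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Best Speed in the Almost Sure Central Limit Theorem for Weighted L\'evy Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: Let $X$ be a real, centred, square integrable L\'evy process with jumps. We consider the almost sure central limit theorem for the self-normalized integral $\int w\,dX$, averaged against the logarithm of its bracket. We find the optimal exponent of convergence, in Wasserstein distance, over all nonnegative, all deterministic and all predictable weights $w$. When $X$ has moments of every order, the three exponents are $1/4$, $1/3$ and $1/2$ if its third cumulant is nonzero, and they all equal $1/3$ otherwise. We also compute them for arbitrary tails. Finally, some (possibly randomized) weight attains the speed $t^{-1/2}$ itself, in probability and uniformly over later times, if and only if the L\'evy measure is sub-Gaussian and the third cumulant is nonzero.

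\section{Introduction.}

\subsection{Motivation.}

The almost sure central limit theorem (ASCLT) of Brosamler \cite{Br} and Schatte \cite{Sc} recovers the Gaussian law $\gamma$ from a single path of a random walk. It does so slowly, because its clock is $\log n$. Chaabane and Kebaier \cite{CK} extended it to quasi-left-continuous vector martingales and, in their application to L\'evy processes, asked whether the logarithmic speed can be improved. Their idea is to weight the increments. For a centred L\'evy process $X$ of unit variance and a weight $w$, put
\begin{equation}\label{def}
v_t^2=1+\int_0^tw_s^2\,ds,\quad A_t=\log v_t^2,\quad Z_t=\frac1{v_t}\int_0^tw_s\,dX_s,\quad
\mu_t=\frac1{A_t}\int_0^t\delta_{Z_s}\,dA_s .
\end{equation}
With a stretched exponential weight, and an equivalent normalization, they obtain $\mu_t\Rightarrow\gamma$ with $A_t$ of order $t^{1-\alpha}$, for any $\alpha\in(0,1)$. They give a speed for the associated quadratic strong law, but not for $\mu_t$.

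A faster clock reduces the fluctuations of $\mu_t$, but it also makes the jumps of $Z$ larger, and this creates a bias. We therefore ask: \emph{how fast can $\mu_t$ converge, when the weight is chosen as well as possible?}

The closest results concern Euler schemes with decreasing step, whose convergence contains the ASCLT. Lamberton and Pag\`es \cite{LP} showed that, among polynomial steps and for regular test functions, the best rate is $n^{1/3}$ if the third moment of the noise vanishes and $n^{1/4}$ otherwise. Panloup \cite{Pa} studied L\'evy driven equations. Pag\`es and Panloup \cite{PP} reach $n^{R/(2R+1)}$ for every $R\ge2$, by taking signed combinations of the empirical measures of several coupled schemes. In all these works the steps are deterministic, and skewness of the noise is a handicap.

Here we keep the single probability measure $\mu_t$ and optimize over all weights, including those which depend on the past. The role of skewness is then reversed. For a symmetric process with jumps, no predictable weight has an exponent above $1/3$. For a skewed process with light tails, a feedback on the sign of $w$ uses the third cumulant to cancel all the higher ones, and the bias disappears.

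The construction rests on a random step which preserves $\gamma$ exactly (Lemma \ref{balance}). A walk of this kind with steps $0,\pm1$ was found by Liu, Sah and Sawhney \cite{LSS}. Their walk chooses its displacement, whereas we only choose a multiplier, before seeing the noise it multiplies. Jump martingales with Gaussian marginals appear in \cite{HK}, without the constraint of being integrals of a given L\'evy process.

\subsection{Three examples.}

Our results give the following optimal exponents, for the processes below centred and scaled to unit variance.
\begin{center}
\begin{tabular}{l|ccc|c}
 & $w\ge0$ & deterministic & predictable & $t^{-1/2}$ attained\\\hline
Poisson & $1/4$ & $1/3$ & $1/2$ & yes\\
Gamma & $1/4$ & $1/3$ & $1/2$ & no\\
Symmetric $\pm1$ jumps & $1/3$ & $1/3$ & $1/3$ & no
\end{tabular}
\end{center}
Section 2 fixes the notation. The results are stated in Section 3 and proved in Section 4, except for two lemmas which are proved in the Appendix.

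\section{Preliminaries}

We write $\gamma$ for the standard Gaussian law and for its density, and $\Phi$ for its distribution function. The Wasserstein distance $W_1$ is the $L^1$ distance between distribution functions, or equivalently the supremum over $1$-Lipschitz test functions. We put $\la z\ra=1+|z|$ for real $z$, and $L_t^*=\sup_{s\le t}|L_s|$ for a process $L$. The letters $c,C$ denote positive constants which may change from line to line.

Throughout, $X$ is a real L\'evy process for a filtration $(\mathcal F_t)$ satisfying the usual conditions, with $\E X_1=0$, $\E X_1^2=1$, Gaussian coefficient $\sigma_0^2$ and L\'evy measure $F\ne0$. We assume that $\mathcal F_0$ carries a sequence of independent uniform variables, so that weights may be randomized. Set
$$p_*=\sup\Bigl\{p\ge2:\int_{|x|>1}|x|^pF(dx)<\infty\Bigr\},\qquad
\kappa_3=\int x^3F(dx)\quad(\text{if }p_*>3).$$
We call $F$ \emph{sub-Gaussian} if $\int_{|x|>1}e^{cx^2}F(dx)<\infty$ for some $c>0$.

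A \emph{weight} is a predictable process $w$ with $\int_0^tw_s^2ds<\infty$ a.s.\ for all $t$. We use the notation (\ref{def}), with $\mu_t=\delta_0$ when $A_t=0$.

\begin{definition}
Let $\mathcal E_t=\sup_{s\ge t}W_1(\mu_s,\gamma)$. A weight has \emph{speed} $\beta>0$ if $\mathcal E_t=O_\PP(t^{-\beta})$, that is, if $t^\beta\mathcal E_t$ is bounded in probability as $t\to\infty$.
\end{definition}

This holds in particular if $W_1(\mu_t,\gamma)=O(t^{-\beta})$ a.s. With $b=w/v$ and $N=\int b\,dX$, we have
\begin{equation}\label{sde}
dA_t=b_t^2dt,\qquad \la N\ra=A,\qquad dZ_t=-\tfrac12Z_t\,dA_t+dN_t .
\end{equation}
Conversely, $b$ determines $w=be^{A/2}$. Put $J_t=\int_0^tZ_s\,dA_s$. Then $Z=N-J/2$ and $J_t=\int_0^tN_se^{-(A_t-A_s)/2}dA_s$, so that $|Z_t|\vee|J_t|\le2N_t^*$.

Let $\tau_u=\inf\{t:A_t>u\}$. If $L$ is a local martingale with $L_0=0$ and $\la L\ra\le A$, Doob's inequality gives $\PP(L^*_{\tau_u}\ge x)\le u/x^2$. Summing over $u=2^{k+1}a$, $k\ge0$, we get
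\begin{equation}\label{doob}
\PP\bigl(\exists t:\ A_t\ge a,\ L_t^*>\lambda A_t\bigr)\le\frac4{\lambda^2a}.
\end{equation}

The jumps enter through a variable of zero-bias type \cite{GR}. Let $V$ have law $\sigma_0^2\delta_0+x^2F(dx)$, let $\Theta$ be independent of $V$ with density $2(1-u)$ on $[0,1]$, and put $Y=\Theta V$. By Taylor's formula, the generator and the exponent of $X$ are
\begin{equation}\label{gen}
f\mapsto\tfrac12\E f''(\cdot+Y),\qquad \psi(\xi):=-\log\E e^{i\xi X_1}=\tfrac12\xi^2\,\E e^{i\xi Y}.
\end{equation}
We have $\PP(Y\ne0)>0$ and $\sup\{r\ge0:\E|Y|^r<\infty\}=p_*-2$. If $p_*>3$, then $\E Y=\kappa_3/3$. Also, $Y$ has sub-Gaussian tails if and only if $F$ is sub-Gaussian.

\section{Statement of the main results}

Let $\mathcal W$ be the class of all weights, $\mathcal W_+$ that of nonnegative weights, and $\mathcal W_d$ that of deterministic weights. For each class, $\beta^*$ denotes the supremum of the speeds of its elements, or $0$ if there is none. Put
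$$\theta(p)=\frac{p-2}{2p-2},\qquad\text{so that}\quad\theta(3)=\tfrac14,\quad\theta(4)=\tfrac13,\quad\theta(\infty)=\tfrac12 .$$

\subsection{The optimal exponents.}

\begin{theorem}\label{main}
If $p_*\le3$, or if $p_*>3$ and $\kappa_3=0$, then
$$\beta^*(\mathcal W_+)=\beta^*(\mathcal W_d)=\beta^*(\mathcal W)=\theta(p_*\wedge4).$$
If $p_*>3$ and $\kappa_3\ne0$, then
$$\beta^*(\mathcal W_+)=\tfrac14,\qquad\beta^*(\mathcal W_d)=\theta(p_*\wedge4),\qquad\beta^*(\mathcal W)=\theta(p_*).$$
In every case, for $0<\beta<\beta^*$ the class contains a weight with $\mathcal E_t=O(t^{-\beta})$ a.s.
\end{theorem}

\subsection{Speeds of convergence (case of a deterministic weight)}

\begin{theorem}\label{det}
Suppose that $\int_{|x|>1}|x|^pF(dx)<\infty$ for some $p\in(2,4]$. Let $\alpha=1/(p-1)$ and
$$w_t=\varsigma_t\,(1+t)^{-\alpha/2}\exp\frac{(1+t)^{1-\alpha}-1}{2(1-\alpha)},$$
where either $\varsigma_t=(-1)^{\lfloor t\rfloor}$, or $\varsigma_t\equiv1$. If $\varsigma\equiv1$ and $p>3$, assume that $\kappa_3=0$. Then
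$\mathcal E_t=O(t^{-\theta(p)}\log^3t)$ a.s.
\end{theorem}

\begin{remark}
For $\varsigma\equiv1$ this is the weight of \cite{CK}, up to a shift of time and a constant factor. By Theorem \ref{main}, this family reaches the optimal exponent among all nonnegative predictable weights. With alternating signs, it does so among all deterministic weights.
\end{remark}

\subsection{Speeds of convergence (case of a predictable weight)}

\begin{theorem}\label{feed}
Suppose that $\int_{|x|>1}|x|^pF(dx)<\infty$ for some $p>3$, and that $\kappa_3\neq0$. Then there is a weight, of finite variation on compact intervals, such that
$$\mathcal E_t=O_\PP(t^{-\theta(p)})\qquad\text{and}\qquad\mathcal E_t=O(t^{-\theta(p)}\log^3t)\ \text{ a.s.}$$
If moreover $F$ is sub-Gaussian, the same holds with $1/2$ in place of $\theta(p)$.
\end{theorem}

\begin{theorem}\label{end}
A weight of speed $1/2$ exists if and only if $F$ is sub-Gaussian and $\kappa_3\ne0$.
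\end{theorem}

\begin{remark}
The weight of Theorem \ref{feed} depends on the law of $X$ and is randomized. By Fubini's theorem, the almost sure bound persists when the auxiliary uniform variables are frozen at almost any value. Theorem \ref{main} therefore also holds in the natural filtration of $X$.
\end{remark}

\section{Proof of the main results}

Let $\pi_t=A_t^{-1}\int_0^t\delta_{(Z_s,b_s)}dA_s$. Its first marginal is $\mu_t$, and by (\ref{sde})
\begin{equation}\label{cost}
\pi_t(b^{-2})\le t/A_t .
\end{equation}
For a bounded function $g$, put $Dg(z,b)=\E g(z+bY)-g(z)$.

\subsection{Proof of Theorem \ref{main}}

The exponents are reached by Theorems \ref{det} and \ref{feed}, which are proved below. It remains to show that they cannot be exceeded. Let $w$ be any weight of speed $\beta$.

\subsubsection{The clock must be fast.}

\begin{lemma}\label{clock}
Almost surely, $W_1(\mu_t,\gamma)\to0$ and $A_t\to\infty$. Moreover $t^{2\beta}/A_t=O_\PP(1)$.
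\end{lemma}

\begin{proof}
Since $\mathcal E_t$ is nonincreasing, it tends to $0$ a.s. On $\{A_\infty<\infty\}$, the processes $N$ and $Z$ are bounded, which prevents $\mu_t\Rightarrow\gamma$. Hence $A_\infty=\infty$ a.s. As $J$ is continuous and of finite variation, integration by parts gives
$$\int_0^tZ_s^2\,dA_s=J_tZ_t+\tfrac14J_t^2-\int_0^tJ_s\,dN_s .$$
Fix $\eta\in(0,1)$ and take $t=\tau_U$. On $\{J^*_{\tau_U}\le\eta\sqrt U\}$, the right-hand side is at most
$$2\eta\sqrt U\,N^*_{\tau_U}+\tfrac14\eta^2U+\Bigl|\int_0^{\tau_U}J_s\1_{\{|J_s|\le\eta\sqrt U\}}dN_s\Bigr|,$$
whose expectation is at most $6\eta U$. The left-hand side exceeds $U/2$ with probability tending to $1$, because $\liminf\mu_t(z^2)\ge1$. Therefore
\begin{equation}\label{small}
\limsup_{U\to\infty}\PP\bigl(J^*_{\tau_U}\le\eta\sqrt U\bigr)\le12\eta .
\end{equation}
Now fix $\lambda>0$, and put $U=\eta^2t^{2\beta}/\lambda^2$ and $a=\eta^4U$. Consider the event $\{\mathcal E_t\le\lambda t^{-\beta},\,A_t\le a\}$. On it, $|J_s|\le A_sW_1(\mu_s,\gamma)\le\eta\sqrt U$ for $t\le s\le\tau_U$, and $|J_s|\le2N^*_{\tau_a}$ for $s\le t$. Since $\PP(2N^*_{\tau_a}>\eta\sqrt U)\le4\eta^2$, (\ref{small}) shows that the probability of this event has upper limit at most $16\eta$. We conclude by taking $\lambda$ large and $\eta$ small.
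\end{proof}

\subsubsection{A fundamental relation.}

Let $\ell\ge1$, and let $g$ be $\ell$-Lipschitz and equal to one constant outside $[-\ell,\ell]$. Subtracting this constant does not change $Dg$, so we take it to be $0$. Let $f''=g$ and $f(0)=f'(0)=0$, so that $|f'|\le\ell^3$. By It\^o's formula and (\ref{gen}),
$$f(Z_t)=\tfrac12A_t\bigl[\pi_t(Dg)+\mu_t(g-zf')\bigr]+\ell^3L_t ,$$
where $L$ is a local martingale with $\la L\ra\le A$. The function $g-zf'$ is $3\ell^3$-Lipschitz and has $\gamma$-mean zero. Thus
\begin{equation}\label{fund}
|\pi_t(Dg)|\le C\ell^3\Bigl(W_1(\mu_t,\gamma)+\frac{N^*_t+L^*_t}{A_t}\Bigr).
\end{equation}

Fix $\eps>0$, and put $R=\log t$ and $r=t^{\beta-1/2-\eps}$. Since $|z|\1_{\{|z|>R\}}\le2(|z|-R/2)^+$,
\begin{equation}\label{tail}
\mu_t\bigl(|z|\1_{\{|z|>R\}}\bigr)=O_\PP(t^{-\beta}).
\end{equation}
By (\ref{cost}) and Lemma \ref{clock}, $\pi_t(|b|<r)\le r^2t/A_t\to0$ in probability. Hence
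\begin{equation}\label{bulk}
\pi_t(|z|\le R,\ |b|\ge r)\to1\quad\text{in probability.}
\end{equation}
Finally, let $g$ depend deterministically on $t$, with $\ell=O(R)$. Then $|Dg|\le CR^2$, and (\ref{fund}), (\ref{doob}), (\ref{tail}) and Lemma \ref{clock} give
\begin{equation}\label{test}
\pi_t\bigl(\1_{\{|z|\le R\}}Dg\bigr)=O_\PP(R^3t^{-\beta}).
\end{equation}
We apply this to three test functions. In each case we assume $|z|\le R$.

\subsubsection{The tails impose $\beta\le\theta(p_*)$.}

Take $g=(|z|-R)^+\wedge1$. Then $Dg(z,b)\ge\PP(|bY|\ge3R)$, so (\ref{bulk}) and (\ref{test}) yield
$$\PP(|Y|\ge3R/r)=O(R^3t^{-\beta}).$$
If $\beta>1/2$ and $\eps$ is small, the left-hand side tends to $\PP(Y\ne0)>0$, which is absurd. So $\beta\le1/2$, and $3R/r$ increases continuously to infinity. It follows that $\E|Y|^s<\infty$ for $0<s<\beta/(\frac12-\beta+\eps)$. Letting $\eps\to0$ gives $p_*-2\ge\beta/(\frac12-\beta)$, that is, $\beta\le\theta(p_*)$. From now on $r\le1$.

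\subsubsection{If $p_*>3$, $\kappa_3\ne0$ and $w\ge0$, then $\beta\le1/4$.}

Replacing $X$ by $-X$ if necessary, assume $\E Y>0$. Choose $s_0,c_0>0$ with $\E(Y^+\wedge s_0)\ge\E Y^-+c_0$. Let $\lambda=3s_0/c_0$ and $g=|z+R|\wedge(\lambda+2)R$. Then
$$g(z+y)-g(z)\ge(y^+\wedge\lambda R)-(y^-\wedge2R).$$
If $0\le b\le\lambda R/s_0$, this gives $Dg\ge c_0b$. If $b>\lambda R/s_0$, it gives $Dg\ge\lambda Rc_0/s_0-2R=R$. By (\ref{bulk}) and (\ref{test}), $r=O(R^3t^{-\beta})$ for every $\eps>0$. Hence $\beta\le1/4$.

\subsubsection{If $p_*>4$, and if $\kappa_3=0$ or $w$ is deterministic, then $\beta\le1/3$.}

Choose $s_0>0$ with $c_0:=\PP(|Y|\ge s_0)>0$. Let $K=\lambda R$, where $\lambda\ge8$ is a large constant, and $g=z^2\wedge K^2$. If $|b|\ge2K/s_0$, then $Dg\ge c_0K^2-R^2\ge1$. For the other values of $b$ we use
$$g(z+y)-g(z)-2zy\ge\bigl(y^2\wedge\tfrac18K^2\bigr)-\tfrac4\lambda y^2 .$$
Indeed, for $|y|\le K/2$ the left-hand side is $y^2$. For $|y|>K/2$ we have $g(z+y)-g(z)\ge K^2/4-KR\ge K^2/8$ and $|2zy|\le4y^2/\lambda$. Thus, for $|b|<2K/s_0$ and $\lambda$ large,
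$$Dg-2zb\,\E Y\ge b^2\bigl(\tfrac1{32}c_0s_0^2-\tfrac4\lambda\E Y^2\bigr)\ge cb^2 .$$
Putting $\bar b=b\1_{\{|b|<2K/s_0\}}$, we have shown that
\begin{equation}\label{quad}
Dg(z,b)-2z\bar b\,\E Y\ge c\,(b^2\wedge1).
\end{equation}
If $\kappa_3=0$, the second term on the left vanishes. If $w$ is deterministic, then $|\E Z_sZ_{s'}|\le e^{-|A_s-A_{s'}|/2}$, whence $\E[\pi_t(z\bar b)^2]\le CR^2/A_t$. With Lemma \ref{clock} and (\ref{tail}), this gives $\pi_t(z\bar b\1_{\{|z|\le R\}})=O_\PP(Rt^{-\beta})$. In both cases (\ref{bulk}), (\ref{test}) and (\ref{quad}) give $r^2=O(R^3t^{-\beta})$ for every $\eps>0$. Hence $\beta\le1/3$, and the proof is complete. \hfill$\Box$

\subsection{Proof of Theorem \ref{det}}

Here $b_t=\varsigma_t(1+t)^{-\alpha/2}$ and $A_t\sim t^{2\theta}/(1-\alpha)$, where $\theta=\theta(p)$. Let $\Phi_t$ be the distribution function of $Z_t$, and put $\eps_t=|b_t|$.

\subsubsection{Estimation of the bias.}

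Fix $t$ and write $\eps=\eps_t$. We have $Z_t=\int_0^tc_s\,dX_s$ with $c_s=b_se^{-(A_t-A_s)/2}$. The logarithmic derivative of $|c_s|$ lies in $(0,b_s^2/2]$, so $|c_s|$ increases to $\eps$. Consequently $\int c_s^2ds=1-e^{-A_t}$ and $\int|c_s|^pds\le\eps^{p-2}$. For alternating signs, the second mean value theorem also gives $|\int c_s^3ds|\le\eps^3$.

By (\ref{gen}), $\psi(\xi)=\xi^2/2+O(|\xi|^p)$ if $p\le3$, and $\psi(\xi)=\xi^2/2+i\kappa_3\xi^3/6+O(|\xi|^p)$ if $p>3$, uniformly in $\xi$. In all the cases of the theorem, therefore,
\begin{equation}\label{low}
\Bigl|\int_0^t\psi(c_s\xi)\,ds-\frac{\xi^2}2\Bigr|\le C\eps^{p-2}(\xi^2+\xi^4).
\end{equation}
Since $\int_{1/2}^1(1-\cos uy)\,du\ge c(y^2\wedge1)$ and $F\neq0$, we have $\int_{1/2}^1\Re\psi(uy)\,du\ge c(y^2\wedge1)$. For large $t$, the set $\{s:|c_s|\ge\eps/2\}$ is contained in $[t/2,t]$, and there $d|c_s|/ds\le C\eps^3$. A change of variable gives
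\begin{equation}\label{high}
\int_0^t\Re\psi(c_s\xi)\,ds\ge c\eps^{-2}\int_{1/2}^1\Re\psi(u\eps\xi)\,du\ge c(\xi^2\wedge\eps^{-2}).
\end{equation}
We apply Plancherel's formula, using (\ref{low}) and (\ref{high}) for $|\xi|\le1/\eps$ and (\ref{high}) alone for $|\xi|>1/\eps$. This yields
\begin{equation}\label{bias}
\|\Phi_t-\Phi\|_{L^2(dx)}\le C\eps_t^{p-2}.
\end{equation}
The bound extends to bounded $t$ because $\|\Phi_t-\Phi\|_2^2\le\|\Phi_t-\Phi\|_1\le2$.

Next write $Z_t=Z'+Z''$, where $Z''$ is the compensated sum of the jumps with $|c_s\Delta X_s|>1$. Then $\E|Z''|\le C\int|c_s|^pds$, and $\E e^{\pm Z'}\le e$ by the L\'evy--Khintchine formula. Hence
\begin{equation}\label{out}
\E(|Z_t|-R)^+\le Ce^{-R}+C\eps_t^{p-2}\qquad(R>0).
\end{equation}

\subsubsection{Estimation of the covariance and end of the proof.}

Regard $H_s(x)=\1_{\{Z_s\le x\}}-\Phi_s(x)$ as an element of $L^2(dx)$. For $s\le s'$, $Z_{s'}=aZ_s+\zeta$, where $a=e^{-(A_{s'}-A_s)/2}$ and $\zeta$ is independent of $Z_s$. If $\hat Z_s$ is an independent copy of $Z_s$, then
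$$\Bigl|\E\int H_sH_{s'}\,dx\Bigr|\le\E\int\bigl|\E[H_{s'}(x)\mid Z_s]\bigr|dx\le a\,\E|Z_s-\hat Z_s|\le2a .$$
So $\E\|\int_IH_s\,dA_s\|_2^2\le8\int_IdA_s$ for every interval $I$. Cut $[0,t]$ into intervals of unit $A$-length. The integrals of $\|H_s\|_2$ over these intervals have second moments at most $2$, so their maximum has mean $O(\sqrt{A_t})$. The Rademacher--Menshov dyadic decomposition then gives, for $t\ge2$,
$$\E\sup_{s\le t}\Bigl\|\int_0^sH_u\,dA_u\Bigr\|_2\le C\sqrt{A_t}\,\log t .$$
We bound the $L^1$ norm defining $W_1$ by the Cauchy--Schwarz inequality on $[-R,R]$, and by (\ref{out}) outside, with $R=\log t$. Since $\int_0^t\eps_s^{p-2}dA_s\le Ct^\theta$, (\ref{bias}) gives
$$\E\sup_{s\le t}A_sW_1(\mu_s,\gamma)\le Ct^\theta(\log t)^{3/2}.$$
The Borel--Cantelli lemma along $t=2^n$ concludes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{feed}}

The main tool is the following lemma, proved in the Appendix. It provides a pair $(G,B)$, independent of $Y'$ and with $B\ne0$, such that $G$ and $G+BY'$ are both standard Gaussian.

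\begin{lemma}\label{balance}
For each $\Lambda\ge1$ there are $\eps_0,c,C>0$ with the following property. Let $Y'$ satisfy $\E Y'\ne0$ and $\E[|Y'|e^{Y'^2}]\le\Lambda|\E Y'|<\infty$. Then there is a countable family of numbers $0<|b_i|\le1$ and of nonnegative, compactly supported $C^1$ functions $g_i$ such that:
\begin{enumerate}
\item[(i)] $\sum_ig_i=\gamma$ and $\sum_ig_i*\mathrm{Law}(b_iY')=\gamma$;
\item[(ii)] $\sum_ib_i^{-2}\int g_i\le C$ and $\sum_i\|g_i'\|_1<\infty$;
\item[(iii)] for each $j\in\mathbb Z$ there is $i$ with $b_i=\eps_0/\la j\ra$ and $g_i\ge c\gamma$ on $[j-1,j+1]$.
\end{enumerate}
\end{lemma}

\subsubsection{Truncation and smoothing of the jumps.}

Let $K\ge K_0$, where $K_0\ge1$ is large. Let $X'$ be $X$ with its compensated jumps of modulus greater than $K$ removed. Put $T=\int_{|x|>K}x^2F(dx)$ and $\sigma^2=1-T\ge1/4$. In the sub-Gaussian case we fix $K=K_0$ and take instead $X'=X$, $T=0$, $\sigma=1$.

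Let $\tilde X$ be the L\'evy process such that, for every $\Delta>0$,
$$\tilde X_\Delta\overset{\rm law}=\sigma^{-1}\int_0^\Delta\sqrt{2s/\Delta}\;dX'_s .$$
It is centred and has unit variance. Its exponent is $\frac12\xi^2\E e^{i\xi\tilde Y}$, with $\tilde Y=\sqrt{2S}\,Y_K/\sigma$. Here $S$ is an independent variable of density $2s$ on $[0,1]$, and $Y_K$ is $Y$ conditioned on $|V|\le K$ (or $Y$ itself in the sub-Gaussian case). We need two facts.

First, $Y'=\tilde Y/K$ satisfies the hypothesis of Lemma \ref{balance} with $\Lambda$ independent of $K$. This is clear in the sub-Gaussian case. Otherwise $|Y'|\le3$, $\E|\tilde Y|$ is bounded, and $\E\tilde Y\to\E\sqrt{2S}\,\E Y\ne0$ as $K\to\infty$. We fix the resulting family $(b_i,g_i)$.

Second, there are an interval $I$ and $c>0$, independent of $K$, such that
\begin{equation}\label{minor}
\PP(\tilde X_\Delta\in dy)\ge c\Delta\,\1_I(y)\,dy\qquad\text{for }\Delta\le\Delta_0(K).
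\end{equation}
Indeed, for $x>0$ and $s$ uniform on $[0,1]$, the variable $\sqrt{2s}\,x/\sigma$ has density $\sigma^2y/x^2$ on $[0,\sqrt2x/\sigma]$, and similarly for $x<0$. So the L\'evy measure of $\tilde X$ dominates $c\1_{I_0}(y)dy$ for a fixed interval $I_0$. Write $\tilde X$ as a compound Poisson process with the latter L\'evy measure plus an independent L\'evy process. With probability at least $c\Delta$, the first has exactly one jump before $\Delta$ and the second is smaller than $|I_0|/3$ in modulus at time $\Delta$. This gives (\ref{minor}) on the middle third $I$ of $I_0$.

\subsubsection{Construction of the weight on one block.}

\begin{proposition}\label{block}
Suppose that $w$ has been defined up to a finite stopping time $\tau$, with $A_\tau$ deterministic. For each integer $U\ge1$, it can be extended up to a stopping time $\tau'\ge\tau+U$ so that $A_{\tau'}=A_\tau+U$, $\E(\tau'-\tau)\le CK^2U$ and
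$$\E\sup_{\tau\le t\le\tau'}\int_\R\Bigl|\int_\tau^t\bigl(\1_{\{Z_s\le x\}}-\Phi(x)\bigr)dA_s\Bigr|dx\le C(\sqrt U+UT).$$
The constant $C$ does not depend on $K$, $U$ or $\tau$.
\end{proposition}

We make $nU$ steps, and put $h=e^{1/n}-1$. Below, $o(\cdot)$ refers to $n\to\infty$ with $K$ and $U$ fixed. All random draws use fresh uniform variables.

Put $t_0=\tau$ and draw $G_0$ with law $\gamma$. Given $t_k$ and $G_k$, draw an index $i$ with probability $g_i(G_k)/\gamma(G_k)$, and set
$$B_k=b_i/K,\qquad\Delta_k=h/B_k^2,\qquad t_{k+1}=t_k+\Delta_k,$$
$$w_s=v_{t_k}B_k\sqrt{2(s-t_k)/\Delta_k}\qquad(t_k<s\le t_{k+1}).$$
Then $v^2_{t_{k+1}}=(1+h)v_{t_k}^2$, so each step adds $1/n$ to $A$. Moreover
$$Z_{t_{k+1}}=(Z_{t_k}+\sigma\zeta_k+\zeta_k')/\sqrt{1+h},$$
where $\sigma\zeta_k$ and $\zeta_k'$ are the integrals of $w/v_{t_k}$ over the step against $X'$ and $X-X'$. Given $\mathcal F_{t_k}$, the variable $\zeta_k$ is distributed as $B_k\tilde X_{\Delta_k}$ with $B_k,\Delta_k$ frozen. Finally set
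$$\tilde G_{k+1}=(G_k+\zeta_k)/\sqrt{1+h},\qquad G_{k+1}=\Psi(\tilde G_{k+1}),$$
where $\Psi$ is the nondecreasing map which sends the law of $\tilde G_1$ to $\gamma$. It exists since $\tilde G_1$ has a density. Thus $(G_k)$ is a stationary Markov chain with marginal $\gamma$.

Let $\tau'=t_{nU}$. We have $\Delta_k\ge h\ge1/n$, and $\E\Delta_k\le CK^2h$ by (ii). This proves the assertions on $\tau'$.

\subsubsection{The process $Z$ follows the chain.}

We first show that
\begin{equation}\label{onestep}
\E|G_{k+1}-\tilde G_{k+1}|=W_1(\mathrm{Law}(\tilde G_1),\gamma)=o(h).
\end{equation}
For $B=b_i/K$, let $P^i_u$ be the law of $B\tilde X_{u/B^2}$ and $\rho_i$ that of $B\tilde Y=b_iY'$. Taking Fourier transforms, we see that $\partial_uP^i_u=\frac12(\rho_i*P^i_u)''$. Hence the distribution function of $G_0+\zeta_0$ is
$$\Phi+\frac12\sum_i\int_0^hg_i'*\rho_i*P_u^i\,du .$$
By (ii) and dominated convergence, this equals $\Phi+\frac h2\sum_ig_i'*\rho_i+o(h)$ in $L^1$. By (i), it is $\Phi+\frac h2\gamma'+o(h)$. The distribution function of $\mathcal N(0,1+h)$ has the same expansion, and (\ref{onestep}) follows.

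Next, (ii) gives
$$\E|\zeta_k'|\le C\,\E(|B_k|\Delta_k)\,T/K=ChT\,\E(K|B_k|)^{-1}\le ChT .$$
So $d_k=\E|Z_{t_k}-\sigma G_k|$ satisfies $d_{k+1}\le e^{-1/(2n)}d_k+ChT+o(h)$. Since $A_{t_k}$ is deterministic, $\E Z_{t_k}^2\le1$. In particular $d_0\le2$, and
$$d_k\le2e^{-k/(2n)}+CT+o(1).$$
By (\ref{sde}), at the instant when $A$ has increased by $u\le1/n$ since $t_k$, the process $Z$ is within $C/\sqrt n$ of $Z_{t_k}$ in $L^1$. Also $1-\sigma\le T$. Therefore
\begin{equation}\label{track}
\E\sum_{k<nU}\int_{t_k}^{t_{k+1}}|Z_s-G_k|\,dA_s\le C(1+UT)+o(1).
\end{equation}

\subsubsection{Fluctuations of the chain.}

Let $\|\cdot\|$ be the norm of $L^2(\gamma)$ or of $L^2(\PP)$, and let $Qf(y)=\E[f(G_0)\mid G_1=y]$. The next lemma is proved in the Appendix.

\begin{lemma}\label{mix}
There is $c>0$, independent of $K$, such that
$\|Q^kf\|\le e^{-ck/n}\|f\|+o(1)$, uniformly in $k\ge0$ and in the functions $f$ with $|f|\le1$ and $\gamma(f)=0$.
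\end{lemma}

We deduce a maximal inequality by McLeish's argument \cite{Mc}. The reversed chain $\hat G_k=G_{nU-k}$ has kernel $Q$. Let $\mathcal G_m=\sigma(\hat G_k:k\le nm)$, trivial for $m<0$, and
$$\xi_m=\frac1n\sum_{n(m-1)<k\le nm}f(\hat G_k),\qquad1\le m\le U.$$
By Lemma \ref{mix}, $\|\E[\xi_m\mid\mathcal G_{m-l}]\|\le Ce^{-cl}\|f\|+o(1)$ for $l\ge0$. Write
$$\xi_m=\sum_{l=0}^U\bigl(\E[\xi_m\mid\mathcal G_{m-l}]-\E[\xi_m\mid\mathcal G_{m-l-1}]\bigr).$$
For each $l$ these terms are martingale differences in $m$. By Doob's inequality, the maximum of the partial sums of $(\xi_m)$ has norm at most $C\sqrt U\|f\|+o(1)$. The maximum over $m$ of the sums defining $\xi_m$, with $|f|$ in place of $f$, has norm at most $\sqrt U\|f\|$. A partial sum in direct time is a difference of two reversed ones, so
\begin{equation}\label{max}
\E\max_{m\le nU}\Bigl|\frac1n\sum_{k<m}f(G_k)\Bigr|\le C\sqrt U\|f\|+o(1).
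\end{equation}
Take $f=\1_{(-\infty,x]}-\Phi(x)$. Then $\|f\|=(\Phi(x)(1-\Phi(x)))^{1/2}$ is integrable in $x$, and the left-hand side of (\ref{max}) is at most $U\|f\|$. So we may integrate (\ref{max}) in $x$, by dominated convergence. Since $\int|\1_{\{z\le x\}}-\1_{\{z'\le x\}}|dx=|z-z'|$, (\ref{track}) allows us to replace the chain by $Z$. Proposition \ref{block} follows on choosing $n$ large.

\subsubsection{End of the proof of Theorem \ref{feed}.}

Apply Proposition \ref{block} successively for $m=0,1,\dots$, with $U=2^m$ and $K=K_02^{m/(2p-4)}$. Then $T\le CK^{2-p}\le CU^{-1/2}$ and $K^2U=C2^{m/(2\theta)}$, where $\theta=\theta(p)$. In the sub-Gaussian case we keep $K=K_0$, and the same bounds hold with $\theta=1/2$.

Let $\tau^m$ be the end of block $m$. Then $\tau^m\to\infty$, $A_{\tau^m}=2^{m+1}-1$, and
$$\E\tau^m\le C2^{m/(2\theta)},\qquad\E\sup_{s\le\tau^m}A_sW_1(\mu_s,\gamma)\le C2^{m/2}.$$
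Summing over the later blocks, we get $\E\,\mathcal E_{\tau^m}\le C2^{-m/2}$. As $\mathcal E$ is nonincreasing, Markov's inequality gives $\mathcal E_t=O_\PP(t^{-\theta})$. By the Borel--Cantelli lemma, a.s.\ for large $m$ we have $\tau^m\le m^22^{m/(2\theta)}$ and $\mathcal E_{\tau^m}\le m^22^{-m/2}$. This gives the almost sure bound. \hfill$\Box$

\subsection{Proof of Theorem \ref{end}}

Sufficiency is contained in Theorem \ref{feed}. Suppose that $w$ has speed $1/2$. By Lemma \ref{clock} and Fatou's lemma, $\liminf_nn/A_n<\infty$ a.s. By (\ref{fund}) and (\ref{doob}), a.s.\ $\pi_t(Dg)\to0$ for all $g$ in a countable subset of $C^1_c(\R)$ which is uniformly dense in $C_0(\R)$.

Fix an outcome with these properties and with $\mu_t\Rightarrow\gamma$. Along a subsequence, $n/A_n$ is bounded and $\pi_n$ converges weakly on $\R\times[-\infty,\infty]$. Let $(G,B)$ have the limit law and be independent of $Y$. Then $G$ has law $\gamma$, and $B\ne0$ a.s.\ by (\ref{cost}).

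With the conventions $\infty\cdot0=0$ and $g(\pm\infty)=0$, the function $Dg$ is bounded and continuous on $\R\times[-\infty,\infty]$. Hence $\E g(G+BY)=\gamma(g)$ for all $g\in C_0(\R)$. So $G+BY$ has law $\gamma$, and in particular $B$ is finite.

The variable $BY$ is a difference of two Gaussian variables, so it has sub-Gaussian tails. Its factors are independent and not identically zero. Therefore $Y$ has sub-Gaussian tails and $\E B^2<\infty$. Finally,
$$0=\E(G+BY)^2-\E G^2=2\,\E(GB)\,\E Y+\E B^2\,\E Y^2 .$$
The last term is positive, so $\kappa_3=3\,\E Y\ne0$. \hfill$\Box$

\section{Appendix}

\subsection{Proof of Lemma \ref{balance}}

The proof is an iteration of Nash--Moser type. Constants depend only on $\Lambda$ unless stated otherwise. For a signed measure $\nu$, write $g*\nu_b(x)=\int g(x-by)\,\nu(dy)$.

\medskip\noindent\textbf{Reduction to a linear equation.} Let
$$\ell(y)=\bigl(\PP(Y'>y)\1_{\{y\ge0\}}-\PP(Y'\le y)\1_{\{y<0\}}\bigr)/\E Y' .$$
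Then $\int\ell=1$, $\int|\ell|e^{y^2}dy\le\Lambda$, and for $g\in C^1_c$
\begin{equation}\label{prim}
g*\mathrm{Law}(bY')-g=-b\,\E Y'\,(g*\ell_b)' .
\end{equation}
Let $\ell^e$ and $\ell^o$ be the even and odd parts of $\ell$. Take two smooth nonnegative partitions of unity, $\chi_j=\chi(\cdot-j)$ and $\varphi_j=\varphi(\cdot-j)$, $j\in\mathbb Z$. We require $\varphi$ to be supported in $[-1,1]$, and $\chi$ to be supported in $[-3,3]$ and positive on $[-2,2]$. For parameters $\eps_0,q,\delta\in(0,1/2]$, put
$$\eps_k=\eps_0q^k,\qquad\eps_{kj}=\eps_k/\la j\ra,\qquad m_{kj}=(1-\delta)\delta^k\chi_j\gamma .$$
The indices will be $i=(k,j,\pm)$, with $k\ge0$, $b_i=\pm\eps_{kj}$ and $g_i=\frac12(m_{kj}\pm u_{kj})$. Thus $\sum g_i=\gamma$. By (\ref{prim}), the second identity in (i) holds as soon as $|u_{kj}|\le m_{kj}$ and
\begin{equation}\label{goal}
\sum_k\Bigl(\sum_j\eps_{kj}\,u_{kj}*\ell^e_{\eps_{kj}}+f_k\Bigr)=0,\qquad\text{where}\quad f_k=\sum_j\eps_{kj}\,m_{kj}*\ell^o_{\eps_{kj}} .
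\end{equation}

\medskip\noindent\textbf{An approximate inverse.} Put $\omega(z)=\gamma(z)/\la z\ra$ and
$$|r|_m=\max_{n\le m}\,\sup_z\frac{|r^{(n)}(z)|}{\la z\ra^n\omega(z)} .$$
Let $0\le n\le4$, and let $a_j$ be functions supported in $[j-3,j+3]$ with $|a_j(z)|\le\la z\ra^n\omega(z)$. Then for $0\le\eps\le1/2$ and all $x,y$,
\begin{equation}\label{sum}
\sum_j\bigl|a_j(x-\eps y/\la j\ra)\bigr|\le Ce^{y^2/4}\la x\ra^n\omega(x).
\end{equation}
Indeed, at most $C\la y\ra$ terms are nonzero. For each of them, $z=x-\eps y/\la j\ra$ satisfies $|z|\le3\la j\ra$, so
$$\gamma(z)/\gamma(x)=e^{z(x-z)+(x-z)^2/2}\le e^{3|y|/2+y^2/8}.$$
Moreover, $\la z\ra/\la x\ra$ and its inverse are at most $\la y\ra$.

Let $s=\int y^2\ell^e(y)dy$ and $\eta=(1+s)\delta_0-\frac s2(\delta_1+\delta_{-1})$, where $\delta_x$ is a Dirac mass. The measure $\nu=\delta_0-\eta*\ell^e$ has vanishing moments of orders $0,1,2,3$, and $\int e^{y^2/2}|\nu|(dy)\le C$. Define
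$$\mathcal R_\eps r=\sum_j(\varphi_jr)*\nu_{\eps/\la j\ra}.$$
To bound its $n$th derivative, expand $(\varphi_jr)^{(n)}$ by Taylor's formula with integral remainder of order $4-n$. The polynomial part is annihilated by $\nu$, and
$$(\eps/\la j\ra)^{4-n}|(\varphi_jr)^{(4)}(z)|\le C\eps^{4-n}|r|_4\la z\ra^n\omega(z),$$
so (\ref{sum}) applies to the remainder. For $f_k$ we argue in the same way with a first order remainder, using $\int\ell^o=0$ and $\eps_{kj}^2|m_{kj}^{(n+1)}|\le C\eps_k^2\delta^k\la z\ra^n\omega$. The differentiated series converge locally uniformly. We obtain $C_1\ge1$, independent of $\eps_0,q,\delta$, such that
\begin{equation}\label{est}
|\mathcal R_\eps r|_m\le C_1\eps^{4-m}|r|_4\quad(0\le m\le4),\qquad|f_k|_4\le C_1\eps_k^2\delta^k .
\end{equation}

\medskip\noindent\textbf{The iteration.} Choose $q=1/(4C_1)$ and $\delta=q^2/2$, so that $2C_1q^4=q\delta$. Define
$$r_0=-f_0,\qquad r_{k+1}=\mathcal R_{\eps_k}r_k-f_{k+1},\qquad u_{kj}=\eps_{kj}^{-1}(\varphi_jr_k)*\eta_{\eps_{kj}} .$$
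The $k$th term of (\ref{goal}) equals $r_k-\mathcal R_{\eps_k}r_k+f_k$. The sum over $k\le n$ therefore telescopes to $-\mathcal R_{\eps_n}r_n$. By (\ref{est}) and induction, $|r_k|_4\le\eps_0^2(2C_1)^{k+1}$. Applying (\ref{est}) again with $m=0$ and $m=1$, we get
$$|\mathcal R_{\eps_n}r_n|_0\to0,\qquad|r_k|_0\le C\eps_0\,\eps_k\delta^k,\qquad\sum_k\eps_k^{-1}|r_k|_1<\infty ,$$
where the last assertion uses $2C_1q^2<1$. The first assertion proves (\ref{goal}).

The function $u_{kj}$ is supported in $[j-2,j+2]$. There, by (\ref{sum}),
$$|u_{kj}|\le C\eps_k^{-1}|r_k|_0\,\gamma\le C\eps_0\delta^k\gamma,\qquad|u_{kj}'|\le C\eps_k^{-1}|r_k|_1\la z\ra\gamma .$$
For $\eps_0$ small, the first bound gives $|u_{kj}|\le m_{kj}/2$. This proves (i), and also (iii) with $i=(0,j,+)$. The second bound gives $\sum\|g_i'\|_1<\infty$. Finally,
$$\sum_ib_i^{-2}\int g_i\le C\eps_0^{-2}\sum_k(\delta/q^2)^k\int\la z\ra^2\gamma(z)\,dz\le C ,$$
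which completes (ii). \hfill$\Box$

\subsection{Proof of Lemma \ref{mix}}

Fix $R\ge1$, and let $|f|\le1$ and $\gamma(f)=0$. Constants do not depend on $f$, $K$, $R$ or $n$. Since $G_1$ is a function of $G_0+\zeta_0$, there is a measurable function $g$ with
\begin{equation}\label{loss}
\|f\|^2-\|Qf\|^2=\E\bigl(f(G_0)-g(G_0+\zeta_0)\bigr)^2 .
\end{equation}
Put $a_j=\eps_0/(K\la j\ra)$. By (iii) and (\ref{minor}), for $n\ge n_0(K,R)$, $|j|\le R+1$ and $|z-j|\le1$,
\begin{equation}\label{doeblin}
\PP(G_0+\zeta_0\in dy\mid G_0=z)\ge c\,h\,a_j^{-3}\,\1_{z+a_jI}(y)\,dy .
\end{equation}

Cut $[-R,R]$ into consecutive intervals $E_l$, whose lengths near $z$ are comparable to a small fixed multiple of $\eps_0/(K\la z\ra)$. Put $E'_l=E_l\cup E_{l+1}$. We can arrange that for each $l$ there is $j$ with $E_l'\subset[j-1,j+1]$ and $ca_j\le|E_l'|\le a_j|I|/2$. The intervals $z+a_jI$, for $z\in E_l'$, then contain a common interval of length $a_j|I|/2$. Each point lies in the interior of at most two sets $E'_l$. So (\ref{loss}) and (\ref{doeblin}) give
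$$\|f\|^2-\|Qf\|^2\ge ch\,\Sigma,\qquad\text{where}\quad\Sigma=\sum_l|E_l'|^{-2}\inf_{a\in\R}\int_{E_l'}(f-a)^2d\gamma .$$

Let $f_l$ be the $\gamma$-mean of $f$ on $E_l$. Let $\bar f$ take the value $f_l$ at the midpoint of $E_l$, be affine between consecutive midpoints, and be constant beyond the extreme ones. Adjacent intervals have comparable lengths, and the density $\gamma$ varies by a bounded factor on $E_l'$. Hence
$$(f_{l+1}-f_l)^2\gamma(E_l')\le C\inf_a\int_{E'_l}(f-a)^2d\gamma,$$
and consequently
$$\int\bar f'^2d\gamma+\int_{-R}^R(f-\bar f)^2d\gamma\le C\Sigma .$$
The Gaussian Poincar\'e inequality, $\mathrm{Var}_\gamma\bar f\le\int\bar f'^2d\gamma$, now gives $\|f\|^2\le C\Sigma+8\gamma(|z|>R)$. Thus
$$\|Qf\|^2\le(1-ch)\|f\|^2+8ch\,\gamma(|z|>R).$$
The function $Qf$ is again centred and bounded by $1$, so we may iterate. Since $h\ge1/n$,
$$\|Q^kf\|^2\le e^{-ck/n}\|f\|^2+8\gamma(|z|>R)\qquad(n\ge n_0(K,R)).$$
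As $R$ is arbitrary, the lemma follows. \hfill$\Box$

\end{document}
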